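# SAMPLED BEST RESPONSES: ONE IDENTITY PROVES CONVERGENCE OF THE RESPONSE-MAP HIERARCHY IN IMPERFECT-RECALL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite two-player zero-sum game, the behavioral maxmin of a player with imperfect recall against an adversary with perfect recall can be bounded by semidefinite programs in which the adversary is a polynomial response map. Anonymous (2026) introduced these programs and proved that they form a ladder. As the level grows, the bound at response degree zero tends to the minmax value, and as the degree also grows, the bound tends to the behavioral maxmin. That proof regularizes the best response, approximates it by Korovkin's theorem, and obtains a certificate from Handelman's theorem. We prove the same statement without any of the three. The adversary plays an exact best response to a finite sample of the player's strategy, and the certificate is the expectation of one nonnegative random variable plus a sum of squared coordinates. Checking it takes two elementary inequalities and the variance of a binomial. The certificate is explicit, so it also gives a rate. For a fixed game with at most $D$ decisions of the player on any path, the dense program has error $O(r^{-1/2})$ at response degree $r$ and any level $d\ge(D+1)r/2$.

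## 1 INTRODUCTION

Imperfect recall enters game solving whenever information sets are merged to save space, or several agents act as a team without sharing what they see. What such a player can secure is her *behavioral maxmin*. Any strategy gives a lower bound on it, by evaluation against a best response. An upper bound is harder, because it must answer all of her strategies at once.

Anonymous (2026) obtain upper bounds from a *response map*, a polynomial $\tau$ that assigns an adversary plan to each strategy $\mu$. The map comes with an algebraic certificate that the payoff $u(\mu,\tau(\mu))$ never exceeds a stated number. Their main result, which combines their Theorem 1 and Proposition 1, is that this hierarchy is sound and converges. It tends to the minmax value when the map is constant, and to the behavioral maxmin as the degree of the map grows.

Soundness is immediate, but convergence meets two obstacles. Best responses are discontinuous, so polynomials cannot in general approximate them uniformly. And a true polynomial inequality still has to be written in the form that the program accepts. The original proof treats the obstacles in turn. It constructs a regularized response, proves it continuous and nearly optimal, and approximates it uniformly with Korovkin's theorem. It then cites Handelman's theorem for the existence of a certificate.

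This paper removes both obstacles with one observation. If actions are drawn independently from $\mu$, the probability of each outcome is a monomial in $\mu$. The expectation of *any* nonnegative function of the draws is therefore a nonnegative combination of monomials, which the program accepts as it stands. We use this once for the response map and once for the certificate.

The paper makes two contributions.

- We prove the ladder theorem in its original generality: finite two-player zero-sum games in which the adversary has perfect recall and the player may forget anything, even that she has already visited her current information set. The proof uses no approximation theorem and no Positivstellensatz. Section 4 has the statements and Appendix A has the entire convergence argument.
- We read an explicit error bound for the dense program off the same identity, and recover the limit for a pruned adversary (Section 5).

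The source also gives a posterior bound for floating-point solver output. That result is independent of convergence, and we do not revisit it.

## 2 RELATED WORK

**Polynomial certificates in games.** The program, the ladder, and the only earlier proof of the ladder that we know are due to Anonymous (2026). We keep their short arguments for soundness and monotonicity, and their observation that a Bernstein average of plans is an admissible response map. They average a continuous surrogate, whereas we average the best response itself and never need the averages to converge. Laraki & Lasserre (2012) give moment hierarchies for polynomial min–max problems. Zheng et al. (2026) give them for single-player optima and Nash equilibria under imperfect recall. Polynomial decision rules appear in Bliman (2004) and Bertsimas et al. (2011).

**Positivity through Bernstein polynomials.** Handelman (1988) proved that a polynomial strictly positive on a full-dimensional polytope is a nonnegative combination of products of the defining affine functions. Powers & Reznick (2001) give degree bounds on the simplex. The closest work in method is de Klerk & Laurent (2010), who construct certificates on the hypercube by passing to a Bernstein approximation and certifying its error. Their object is a single given polynomial. Here the polynomial changes with the response degree, and independent samples reduce the error to one quadratic term, whatever that degree is.

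**Sampling.** The ingredients of our argument are classical. Reading polynomials as expectations and controlling them by a variance is the idea of Bernstein (1912), and majorizing an error by a constant plus a square is the device behind Korovkin (1953). The multinomial viewpoint is used for optimization over the simplex by Nesterov (2003), de Klerk et al. (2015) and Bernasconi et al. (2026). Best responses to a sample are studied as a model of behavior by Osborne & Rubinstein (2003) and Oyama et al. (2015). Giving each factor of a monomial its own argument is polarization, or blossoming (Ramshaw, 1989), and comparing a sample with an independent copy is familiar from Vapnik & Chervonenkis (1971). Our contribution is to combine these into identity (9). No theorem from these works is used in the proof.

## 3 THE GAME AND ITS POLYNOMIALS

**The game.** Fix a finite two-player zero-sum extensive-form game. The player has $K$ information sets, whose action sets we take to be disjoint. A behavioral strategy $\mu=(\mu_a)$ lies in the product $\Delta$ of the $K$ simplices, so $\sum_a\mu_a=K$. The adversary has perfect recall, and its sequence-form plans make up the nonempty polytope $\mathcal Y=\{y\ge0:Ey=e\}$. Each entry $y_s$ of a plan is a product of action probabilities and so lies in $[0,1]$.

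For a leaf $z$, let $w_z$ be its chance probability times its payoff to the player, and let $s(z)$ be the adversary's sequence. Let $a_1(z),\dots,a_{\ell(z)}(z)$ be the player's actions on the path to $z$, in order and with repetitions. Her expected payoff is

$$u(\mu,y)=\sum_z w_z\,y_{s(z)}\prod_{i=1}^{\ell(z)}\mu_{a_i(z)}. \tag{1}$$

Put $D:=\max_z\ell(z)$ and $C:=\sum_z|w_z|$. We assume $K,D\ge1$. Otherwise the player never moves, and one constant best response makes every program below exact.

**Two values.** The behavioral maxmin and the minmax are

$$v^\star=\max_{\mu\in\Delta}\min_{y\in\mathcal Y}u(\mu,y),\qquad \bar v=\min_{y\in\mathcal Y}\max_{\mu\in\Delta}u(\mu,y). \tag{2}$$

All extrema are attained, by compactness. A candidate strategy $\hat\mu$ has value $\hat v=\min_y u(\hat\mu,y)$, and it enters what follows only through this number.

**The Handelman cone.** The source eliminates one action per information set and states polynomial identities in the remaining coordinates. In those coordinates $\Delta$ has nonempty interior, so two polynomials are identical exactly when they agree on $\Delta$. We therefore keep the letter $\mu$ and verify identities on $\Delta$. The Handelman products of the source are then the monomials $\mu^\beta$, and we write

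$$\mathcal H_N:=\Big\{\sum_{|\beta|\le N}t_\beta\,\mu^\beta\ :\ t\ge0\Big\}.$$

This is a convex cone of functions nonnegative on $\Delta$, and it grows with $N$.

## 4 THE SAMPLED CERTIFICATE

**Definition 1** (Response-map certificate; Anonymous, 2026)**.** Fix any set $V$ of the player's actions. For a level $d$ and a response degree $r$ with $2d\ge D+r$, let $\varepsilon_{d,r}$ be the infimum of $\varepsilon$ subject to

$$\hat v+\varepsilon-u(\mu,\tau(\mu))=\sigma_0+\sum_{a\in V}\mu_a\sigma_a+h,\qquad h\in\mathcal H_{2d}, \tag{3}$$

$$E\tau(\mu)=e,\qquad \tau_s\in\mathcal H_r\ \text{ for every sequence } s. \tag{4}$$

The equations are polynomial identities. The multiplier $\sigma_0$ is a sum of squares of degree at most $2d$, and each $\sigma_a$ is a sum of squares of degree at most $2d-2$.

**Theorem 1** (Soundness; Anonymous, 2026)**.** *If $\varepsilon$ is feasible in Definition 1, then $v^\star\le\hat v+\varepsilon$.*

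*Proof.* Let $\mu\in\Delta$. By (4), $\tau(\mu)$ is a plan, and the right side of (3) is nonnegative. So $\min_y u(\mu,y)\le u(\mu,\tau(\mu))\le\hat v+\varepsilon$. □

**The ladder.** The substance of the result is that nothing is lost in the limit.

**Proposition 1** (Ladder; Anonymous, 2026)**.** *For every game of Section 3, every candidate and every $V$:*

*(i) Increasing $d$ or $r$, within $2d\ge D+r$, does not increase $\varepsilon_{d,r}$.*

*(ii) At $r=0$, the map of any feasible point is a constant plan $\bar y$ with $\max_\mu u(\mu,\bar y)\le\hat v+\varepsilon$. Moreover $\varepsilon_{d,0}\ge\bar v-\hat v$ and $\lim_{d\to\infty}\varepsilon_{d,0}=\bar v-\hat v$.*

*(iii) $\lim_{r\to\infty}\lim_{d\to\infty}\varepsilon_{d,r}=v^\star-\hat v$.*

Both limits come from the following construction.

**Responding to a sample.** Fix an integer $k\ge1$. At each information set draw $k$ actions according to $\mu$, with all $Kk$ draws independent. Let $\nu_a$ be the number of times $a$ was drawn, divided by $k$. We call the random strategy $\nu\in\Delta$ a *$k$-sample* of $\mu$.

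**Theorem 2** (Sampled certificate)**.** *In a game of Section 3, let $c\in\mathbb R$ and let $b:\Delta\to\mathcal Y$ be any function, continuous or not, with $u(\mu,b(\mu))\le c$ for all $\mu\in\Delta$. With $\nu$ a $k$-sample of $\mu$, put*

$$\tau(\mu):=\mathbb E\,[\,b(\nu)\,],\qquad \eta_k:=\frac{CD\,(K+\frac12)}{\sqrt k}.$$

*Then $\tau$ satisfies (4) with $r=Kk$, and*

$$c+\eta_k-u(\mu,\tau(\mu))\in\mathcal H_{(D+1)Kk}.$$

The proof (Appendix A) takes $D+1$ independent samples. The adversary responds to one of them, and the player uses a fresh one at each decision, so the expected payoff is exactly $u(\mu,\tau(\mu))$. In every outcome, the payoff is at most $c$ plus a penalty that is quadratic in the distances between the samples. The expected slack of this inequality lies in the Handelman cone. The expected penalty is $\eta_k$ *minus* a nonnegative multiple of $\sum_a\mu_a^2$, and that multiple lies in the cone as well.

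Taking $b$ to be a constant minmax plan gives the limit in Proposition 1(ii). Taking $b$ to be a best response gives (iii).

## 5 THE RATE AND THE PRUNED ADVERSARY

**An explicit rate.** Theorem 2 specifies the degree of the certificate, so $d$ and $r$ can grow together.

**Corollary 1** (Rate)**.** *If $r\ge K$ and $2d\ge(D+1)r$, the program of Definition 1 satisfies*

$$0\ \le\ \varepsilon_{d,r}-(v^\star-\hat v)\ \le\ \frac{CD\,(K+\frac12)}{\sqrt{\lfloor r/K\rfloor}}.$$

*The same bounds hold for the linear program obtained by setting every $\sigma$ to zero.*

*Proof.* The pair $(d,r)$ is admissible because $(D+1)r\ge D+r$. The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with $b$ a best response, $c=v^\star$ and $k=\lfloor r/K\rfloor$. This gives a feasible point with $\varepsilon=v^\star-\hat v+\eta_k$ and every $\sigma$ zero. □

We do not claim that this rate is sharp. It does not cover the smallest admissible level in general, or the clique-sparse cones that the source uses on its larger instances.

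**Pruning the adversary.** Let $S$ be a set of sequences that contains the support of some plan. Let $\mathcal Y_S$ be the set of plans supported in $S$, and put $v_S^\star:=\max_\mu\min_{y\in\mathcal Y_S}u(\mu,y)$. Write $\varepsilon^S_{d,r}$ for the value of Definition 1 under the additional constraint $\tau_s=0$ for $s\notin S$. The limit in Theorem 3 of the source follows in the same way.

**Corollary 2** (Pruning)**.** *Every admissible pair has $\varepsilon^S_{d,r}\ge v_S^\star-\hat v$, and $\lim_{r,d\to\infty}\varepsilon^S_{d,r}=v_S^\star-\hat v$.*

*Proof.* A feasible map now takes values in $\mathcal Y_S$, so the proof of Theorem 1 gives the lower bound. Apply Theorem 2 with $b$ a best response within $\mathcal Y_S$ and $c=v_S^\star$. The resulting map vanishes outside $S$. Hence $\varepsilon^S_{d,r}\le v_S^\star-\hat v+\eta_k$ for every admissible pair with $r\ge Kk$ and $2d\ge(D+1)Kk$, and $\eta_k\to0$. □

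## 6 CONCLUSION

For finite zero-sum games against an adversary with perfect recall, convergence of the response-map hierarchy follows from one identity. A best response to a sample is already an admissible response map, and the expected slack of an elementary inequality is already a Handelman certificate. These two facts replace regularization, uniform approximation and the Positivstellensatz, and they make the degrees and the error explicit.

## REFERENCES

Anonymous. Certified behavioral maxmin: Semidefinite certification separates abstraction loss from solver loss in imperfect-recall games. Under review at ICLR 2027, 2026.

Martino Bernasconi, Matteo Castiglioni, Andrea Celli, and Gabriele Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. *arXiv:2607.25693*, 2026.

Serge Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13:1–2, 1912.

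Dimitris Bertsimas, Dan A. Iancu, and Pablo A. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control*, 56(12):2809–2824, 2011.

Pierre-Alexandre Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems & Control Letters*, 51:165–169, 2004.

Etienne de Klerk and Monique Laurent. Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. *SIAM Journal on Optimization*, 20(6):3104–3120, 2010.

Etienne de Klerk, Monique Laurent, and Zhao Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Mathematical Programming*, 151(2):433–457, 2015.

David Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific Journal of Mathematics*, 132(1):35–62, 1988.

Pavel P. Korovkin. On convergence of linear positive operators in the space of continuous functions. *Doklady Akademii Nauk SSSR*, 90:961–964, 1953.

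Rida Laraki and Jean B. Lasserre. Semidefinite programming for min–max problems and games. *Mathematical Programming*, 131(1):305–332, 2012.

Yurii Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

Martin J. Osborne and Ariel Rubinstein. Sampling equilibrium, with an application to strategic voting. *Games and Economic Behavior*, 45(2):434–441, 2003.

Daisuke Oyama, William H. Sandholm, and Olivier Tercieux. Sampling best response dynamics and deterministic equilibrium selection. *Theoretical Economics*, 10:243–281, 2015.

Victoria Powers and Bruce Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *Journal of Pure and Applied Algebra*, 164:221–229, 2001.

Lyle Ramshaw. Blossoms are polar forms. *Computer Aided Geometric Design*, 6(4):323–358, 1989.

Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

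Rui Zheng, Ryann Sim, and Antonios Varvitsiotis. Solving imperfect-recall games via sum-of-squares optimization. In *International Conference on Machine Learning*, 2026. arXiv:2602.21722.

## A PROOFS

All expectations are finite sums, and $\|\cdot\|$ is the Euclidean norm. Suppose $N$ actions are drawn independently according to $\mu$, at information sets fixed in advance. The outcome $(a_1,\dots,a_N)$ has probability $\mu_{a_1}\cdots\mu_{a_N}$. So for any function $F\ge0$ that depends on the outcome alone, and not on $\mu$,

$$\mathbb E[F]=\sum_{a_1,\dots,a_N}F(a_1,\dots,a_N)\,\mu_{a_1}\cdots\mu_{a_N}\ \in\ \mathcal H_N. \tag{5}$$

### A.1 Proof of Theorem 2

*The map.* A $k$-sample consists of $Kk$ draws and $b_s\ge0$, so $\tau_s\in\mathcal H_{Kk}$ by (5). Averaging $E\,b(\nu)=e$ gives $E\tau(\mu)=e$.

*A nonnegative slack.* Let $\nu^0,\nu^1,\dots,\nu^D$ be independent $k$-samples of $\mu$, and put

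$$X:=\sum_z w_z\,b_{s(z)}(\nu^0)\prod_{i=1}^{\ell(z)}\nu^i_{a_i(z)}.$$

Replacing every $\nu^i$ by $\nu^0$ turns $X$ into $u(\nu^0,b(\nu^0))$, which is at most $c$. For numbers in $[0,1]$, changing one factor at a time gives $|\prod_ip_i-\prod_iq_i|\le\sum_i|p_i-q_i|$. Since $0\le b_s\le1$ and $\sum_z|w_z|=C$, it follows that $X\le c+C\sum_{i=1}^D\|\nu^i-\nu^0\|$. By the inequality $t\le(1+kt^2)/(2\sqrt k)$, every outcome therefore satisfies

$$F:=c+\frac{C}{2\sqrt k}\sum_{i=1}^D\Big(1+k\,\|\nu^i-\nu^0\|^2\Big)-X\ \ge\ 0. \tag{6}$$

*Its expectation.* Each $k\nu^i_a$ is binomial with parameters $k$ and $\mu_a$, so $\nu^i_a$ has mean $\mu_a$ and variance $\mu_a(1-\mu_a)/k$. Within each term of $X$ the random factors come from different samples, even when the path revisits an information set. Independence and (1) give

$$\mathbb E[X]=u(\mu,\tau(\mu)). \tag{7}$$

For $i\ge1$, the variables $\nu^i_a$ and $\nu^0_a$ are independent with the same mean, so

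$$k\,\mathbb E\,\|\nu^i-\nu^0\|^2=2\sum_a\mu_a(1-\mu_a)=2K-2\sum_a\mu_a^2. \tag{8}$$

Take expectations in (6), substitute (7) and (8), and rearrange. For every $\mu\in\Delta$,

$$\boxed{\;c+\eta_k-u(\mu,\tau(\mu))\;=\;\mathbb E[F]\;+\;\frac{CD}{\sqrt k}\sum_a\mu_a^2\;} \tag{9}$$

The slack $F$ is a nonnegative function of the $(D+1)Kk$ draws alone, so $\mathbb E[F]\in\mathcal H_{(D+1)Kk}$ by (5). The last term lies in $\mathcal H_2\subseteq\mathcal H_{(D+1)Kk}$. □

### A.2 Proof of Proposition 1

(i) The parameters $d$ and $r$ appear in (3) and (4) only as upper bounds on degrees. A feasible point thus remains feasible when either is increased.

(ii) At $r=0$, condition (4) says that $\tau$ is a constant $\bar y\in\mathcal Y$. Then (3) gives $\hat v+\varepsilon\ge\max_\mu u(\mu,\bar y)\ge\bar v$. Conversely, apply Theorem 2 with $c=\bar v$ and with $b$ constantly equal to a plan attaining the minmax in (2). The map $\tau$ is that same constant, so it satisfies (4) with $r=0$. Setting every $\sigma$ to zero, we obtain

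$$\bar v-\hat v\ \le\ \varepsilon_{d,0}\ \le\ \bar v-\hat v+\eta_k\qquad\text{whenever }2d\ge(D+1)Kk.$$

The limit follows because $\eta_k\to0$.

(iii) For each $\mu$, let $b(\mu)$ be any minimizer of $u(\mu,\cdot)$ over $\mathcal Y$, so that $u(\mu,b(\mu))\le v^\star$. Apply Theorem 2 with $c=v^\star$ and set every $\sigma$ to zero. Together with Theorem 1, this gives

$$v^\star-\hat v\ \le\ \varepsilon_{d,r}\ \le\ v^\star-\hat v+\eta_k$$

for every admissible pair with $r\ge Kk$ and $2d\ge(D+1)Kk$. For each $r\ge Kk$, the limit in $d$ exists by (i) and lies between the same two bounds. Since $\eta_k\to0$, these limits tend to $v^\star-\hat v$ as $r\to\infty$. □
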